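\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathrm{R}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}

\title{A Telescoping Proof of the Regret Bound\\ for Online Sketched Newton-Raphson}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online root-finding, a decision-maker follows the zero of a map that changes at every round, and pays the norm of the residual. Lupien, Pun, Diouane, Shames, and Lesage-Landry showed that the online sketched Newton-Raphson method (\texttt{OSNR}) has expected regret $\mathcal{O}(V_T+1)$, where $V_T$ is the distance travelled by the zeros. In this work, we give a shorter, self-contained proof of their theorem, with the same assumptions and constants. It consists of one identity and one telescoping inequality. The identity shows that their quasar-convexity assumption is a restatement of mean-square contraction. The inequality charges each round's loss to the distance gained in that round, and it also yields the bounds for unconstrained and equality-constrained online convex optimization. Finally, a scalar example shows that the coefficient of $V_T$ in the theorem is the best possible.
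\end{abstract}

\section{Introduction}

Online root-finding asks for approximate solutions to a stream of nonlinear systems, each of which is revealed only after the answer to it has been given. Let $\F_t:\mathbb{R}^n\to\mathbb{R}^m$ be the map at round $t$ and let $\xx_t\in\mathbb{R}^n$ be the decision. A player who knew $\F_t$ in advance would pick a zero and pay nothing, so the dynamic regret over $T$ rounds is
\[
\R_0(T)=\sum_{t=1}^T\norm{\F_t(\xx_t)}.
\]

The online sketched Newton-Raphson method (\texttt{OSNR}) of Lupien et al.~\cite{OSNR} takes one Newton step per round, using a random subset of the equations. Their main result, \cite[Theorem~1]{OSNR}, bounds $\E[\R_0(T)]$ by an explicit affine function of the variation of the zeros. In this work, we reprove it by viewing the method as a pursuit. In every round the pursuer gains, on average, at least a fixed fraction of its distance to the target. In total, it cannot gain more than the initial gap plus the distance covered by the target.

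\emph{Related work.}
The only earlier proof of the theorem that we know of is the one in~\cite{OSNR}. It first derives a one-step contraction from a gradient identity quoted from~\cite{SNR}. It then bounds the total tracking error in terms of itself, which involves shifting the summation index, adding and removing boundary terms, solving for the total, and substituting back. This scheme is used in~\cite{Mokhtari} for online gradient descent and in~\cite{ONM} for the online Newton's method.

That proof is already elementary, and ours rests on the same two facts, namely contraction and the triangle inequality. The saving lies in how they are obtained and combined. We read the contraction off a single identity valid for every sketch, and we replace the whole self-bounding argument by one inequality per round. No result of~\cite{OSNR} or~\cite{SNR} is invoked. We also justify a step left implicit in~\cite{OSNR}, the passage from Hausdorff distances between sets of zeros to distances between individual zeros.

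The sketched step, its reading as a stochastic gradient step, and the pseudo-inverse computation in Section~\ref{sec:step} are due to Yuan, Lazaric, and Gower~\cite{SNR}; see their Lemma~4.1. As far as we know, linear convergence and uniqueness of the zero for a fixed map go back to that work as well, and we claim no novelty for these facts. Charging costs to a potential is the classical amortized analysis of online algorithms~\cite{ST}. The distance to a moving comparator serves as a potential in, e.g.,~\cite{OBD}.

Section~\ref{sec:background} fixes the setting. The complete proof occupies Sections~\ref{sec:step} and~\ref{sec:root}, and the rest of Section~\ref{sec:algo} treats online convex optimization (OCO). Section~\ref{sec:eg} shows that the bound is tight, and Section~\ref{sec:conc} concludes.

\section{Background}\label{sec:background}

The setting is that of~\cite{OSNR}.

\subsection{Definitions}

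Let $\F_0,\F_1,\dots,\F_T$ be differentiable maps with non-empty sets of zeros $\mathcal{X}^0_t$. With $\mathrm{H_d}$ denoting the Hausdorff distance, the cumulative variation is
\[
V_T=\sum_{t=1}^T\mathrm{H_d}(\mathcal{X}^0_t,\mathcal{X}^0_{t-1}).
\]
Norms are Euclidean, $\mathrm{D}\F_t(\xx)\in\mathbb{R}^{n\times m}$ is the transposed Jacobian, and $^\dagger$ is the Moore-Penrose pseudo-inverse. A sketch $\bS\in\mathbb{R}^{m\times\tau}$ is drawn from the uniform sub-sampling distribution $\mathbb{D}_\tau$. We use only that $\mathbb{D}_\tau$ has finite support, so that expectations are finite sums. Set
\begin{gather*}
\bH^{\bS}_t(\yy)=\bS\left(\bS^\top\mathrm{D}\F_t(\yy)^\top\mathrm{D}\F_t(\yy)\bS\right)^\dagger\bS^\top,\\
f^{\bS,\yy}_t(\xx)=\tfrac12\F_t(\xx)^\top\bH^{\bS}_t(\yy)\F_t(\xx),
\qquad
f^{\yy}_t(\xx)=\E_{\bS}\big[f^{\bS,\yy}_t(\xx)\big].
\end{gather*}
Gradients are taken with the superscripts held fixed.

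\subsection{Assumptions}

\begin{assumption}\label{ass:lip}
Each $\F_t$ is Lipschitz continuous with modulus $L_{\F_t}>0$.
\end{assumption}

\begin{assumption}\label{ass:quasar}
For each $t$, there are a zero $\xx_t^*$ of $\F_t$ and a number $\mu_t\in(0,1)$ such that
\begin{equation}\label{eq:quasar}
f^{\xx}_t(\xx_t^*)\ge f^{\xx}_t(\xx)+\nabla f^{\xx}_t(\xx)^\top(\xx_t^*-\xx)+\frac{\mu_t}{2}\norm{\xx_t^*-\xx}^2
\qquad\forall\,\xx\in\mathbb{R}^n.
\end{equation}
\end{assumption}

We write $L_\F=\max_{1\le t\le T}L_{\F_t}$, $\mu=\min_{0\le t\le T}\mu_t$, and $q_t=\sqrt{1-\mu_t}$.

\section{The Sketched Newton-Raphson Step}\label{sec:step}

For a sketch $\bS$, the step at round $t$ sends a point $\xx$ to
\begin{equation}\label{eq:step}
\xx^+=\xx-\mathrm{D}\F_t(\xx)\,\bH^{\bS}_t(\xx)\,\F_t(\xx)=\xx-\nabla f^{\bS,\xx}_t(\xx).
\end{equation}

\begin{lemma}\label{lem:step}
Inequality~\eqref{eq:quasar} is equivalent to $\E_{\bS}\norm{\xx^+-\xx_t^*}^2\le q_t^2\norm{\xx-\xx_t^*}^2$ for all $\xx$. Hence, under Assumption~\ref{ass:quasar},
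\begin{equation}\label{eq:contract}
\E_{\bS}\norm{\xx^+-\xx_t^*}\le q_t\norm{\xx-\xx_t^*}\qquad\forall\,\xx\in\mathbb{R}^n,
\end{equation}
and $\xx_t^*$ is the only zero of $\F_t$.
\end{lemma}

\begin{proof}
Let $\bD=\mathrm{D}\F_t(\xx)$, $\bG=\bS^\top\bD^\top\bD\bS$, and $\bH=\bS\bG^\dagger\bS^\top$. Then $(\bD\bH)^\top\bD\bH=\bS\bG^\dagger\bG\bG^\dagger\bS^\top=\bH$, so the step~\eqref{eq:step} has squared length $2f_t^{\bS,\xx}(\xx)$. Expanding the square gives
\begin{equation}\label{eq:identity}
\tfrac12\norm{\xx^+-\xx_t^*}^2-\tfrac12\norm{\xx-\xx_t^*}^2
=f^{\bS,\xx}_t(\xx)+\nabla f^{\bS,\xx}_t(\xx)^\top(\xx_t^*-\xx).
\end{equation}
As $f_t^{\xx}(\xx_t^*)=0$, averaging over $\bS$ proves the equivalence, and Jensen's inequality gives~\eqref{eq:contract}. Any zero $\xx$ has $\xx^+=\xx$, so~\eqref{eq:contract} forces $\xx=\xx_t^*$.
\end{proof}

\section{Algorithms}\label{sec:algo}

\texttt{OSNR} starts from a given $\xx_0$. At each round $t=0,1,\dots,T$, it plays $\xx_t$, observes $\F_t$, draws a fresh independent sketch $\bS_t\sim\mathbb{D}_\tau$, and sets $\xx_{t+1}=\xx_t^+$ by~\eqref{eq:step}.

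Round $0$ is not counted in the regret. In~\cite{OSNR}, the loop and the minimum defining $\mu$ are written from $t=1$, but the bound is stated in terms of $\xx_0$ and $\xx_0^*$, and its proof applies the step with modulus $\mu$ at $t=0$. Our indexing makes this convention explicit.

\subsection{Online Root-finding}\label{sec:root}

\begin{theorem}[{\cite[Theorem~1]{OSNR}}]\label{thm:main}
Let Assumptions~\ref{ass:lip} and~\ref{ass:quasar} hold, and let $C=\sqrt{1-\mu}\norm{\xx_0-\xx_0^*}$. Then \texttt{OSNR} satisfies
\[
\E[\R_0(T)]\le\frac{L_\F}{1-\sqrt{1-\mu}}\,(V_T+C).
\]
\end{theorem}

\begin{proof}
Let $\Phi_t=\E\norm{\xx_{t+1}-\xx_t^*}$ be the gap left after round $t$. Because $\bS_t$ is independent of $\xx_t$, \eqref{eq:contract} gives $\Phi_t\le q_t\E\norm{\xx_t-\xx_t^*}$. Together with the triangle inequality, this yields, for $t\ge1$,
\begin{equation}\label{eq:key}
(1-q_t)\,\E\norm{\xx_t-\xx_t^*}
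\;\le\;\E\norm{\xx_t-\xx_t^*}-\Phi_t
\;\le\;\norm{\xx_t^*-\xx_{t-1}^*}+\Phi_{t-1}-\Phi_t.
\end{equation}
The zeros being unique, the right-hand sides add up to $V_T+\Phi_0-\Phi_T\le V_T+C$. The theorem follows from $\norm{\F_t(\xx_t)}\le L_{\F}\norm{\xx_t-\xx_t^*}$ and $q_t\le\sqrt{1-\mu}$.
\end{proof}

The potential $\Phi_t$ contains no problem constants, so every round may keep its own. The same sum therefore proves the finer estimate
\[
\sum_{t=1}^T\frac{1-q_t}{L_{\F_t}}\,\E\norm{\F_t(\xx_t)}\le V_T+q_0\norm{\xx_0-\xx_0^*}.
\]

\subsection{Online Convex Optimization}

Let the losses $g_t:\mathbb{R}^n\to\mathbb{R}$ be convex, twice differentiable, and $L_g$-Lipschitz, with minimizers $\xx_t^*$. The regret is now $\R(T)=\sum_{t=1}^T\big(g_t(\xx_t)-g_t(\xx_t^*)\big)$. Here and in Section~\ref{sec:ec}, the method is run from a given $\xx_1$. The next result is \cite[Corollary~1]{OSNR}, where it is proved by repeating the summation argument.

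\begin{corollary}\label{cor:oco}
If the maps $\F_t=\nabla g_t$ satisfy Assumption~\ref{ass:quasar}, then \texttt{OSNR} satisfies
\begin{equation}\label{eq:oco}
\E[\R(T)]\le\frac{L_g}{1-\sqrt{1-\mu}}\,\big(V_T+\norm{\xx_1-\xx_1^*}\big).
\end{equation}
\end{corollary}

\begin{proof}
Inequality~\eqref{eq:key} uses neither Assumption~\ref{ass:lip} nor any property of $\xx_0^*$. Replace $\xx_0^*$ by $\xx_1^*$, which does not increase $V_T$ and makes $\Phi_0=\norm{\xx_1-\xx_1^*}$. Then sum~\eqref{eq:key} and use $g_t(\xx_t)-g_t(\xx_t^*)\le L_g\norm{\xx_t-\xx_t^*}$.
\end{proof}

\subsection{Time-varying Linear Equality Constraints}\label{sec:ec}

We now impose $\bA\xx=\bb_t$, where $\bA$ has full row rank, and let $\xx_t^*$, $V_T$, and $\R(T)$ refer to the constrained minimizers. Let the columns of $\bM$ be an orthonormal basis of $\ker\bA$. Starting with $\bA\xx_1=\bb_0$, the method \texttt{OSNR-EC} of~\cite{OSNR} computes
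\[
\tilde\xx_{t+1}=\xx_t+\bA^\top(\bA\bA^\top)^{-1}(\bb_t-\bb_{t-1}),
\qquad
\xx_{t+1}=\tilde\xx_{t+1}+\bM\zz^+,
\]
where $\zz^+$ is the step~\eqref{eq:step} from $\zz=\mathbf{0}$ for the reduced map $\zz\mapsto\bM^\top\nabla g_t(\tilde\xx_{t+1}+\bM\zz)$. We recover the bounds of \cite[Corollary~2]{OSNR}.

\begin{corollary}
If the reduced maps satisfy Assumption~\ref{ass:quasar}, then \texttt{OSNR-EC} satisfies~\eqref{eq:oco}, and its constraint violation is $\sum_{t=1}^T\norm{\bA\xx_t-\bb_t}=\sum_{t=1}^T\norm{\bb_t-\bb_{t-1}}$.
\end{corollary}

\begin{proof}
By induction, $\bA\xx_t=\bb_{t-1}$. This gives the violation, and shows that $\tilde\xx_{t+1}$ is the orthogonal projection of $\xx_t$ onto the affine space $\{\xx:\bA\xx=\bb_t\}$, which contains $\xx_t^*$. The map $\zz\mapsto\tilde\xx_{t+1}+\bM\zz$ is an isometry onto that space and sends the zero of the reduced map to $\xx_t^*$. By Lemma~\ref{lem:step},
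\[
\E_{\bS_t}\norm{\xx_{t+1}-\xx_t^*}\le q_t\norm{\tilde\xx_{t+1}-\xx_t^*}\le q_t\norm{\xx_t-\xx_t^*}.
\]
This is all that~\eqref{eq:key} requires of the update, and we conclude as in Corollary~\ref{cor:oco}.
\end{proof}

\section{Example}\label{sec:eg}

We next show that, for every $\mu\in(0,1)$, the coefficient of $V_T$ in Theorem~\ref{thm:main} cannot be lowered. Take $n=m=\tau=1$ and $q=\sqrt{1-\mu}$, and fix $\varepsilon\in(0,1)$. Let $h$ be the continuous even function that equals $1$ on $[0,1-\varepsilon]$, equals $1/(1+q)$ on $[1,\infty)$, and is affine in between. The function $F(x)=\int_0^xh(s)\,\mathrm{d}s$ is $1$-Lipschitz, and~\eqref{eq:step} is Newton's step $x^+=x-F(x)/h(x)$.

For $x\neq0$, both $F(x)/x$ and $h(x)$ lie in $[1/(1+q),1]$, so their ratio lies in $[1/(1+q),1+q]\subset[1-q,1+q]$. Thus $|x^+|\le q|x|$. By the equivalence in Lemma~\ref{lem:step}, $F$ and its translates satisfy Assumption~\ref{ass:quasar} with modulus $\mu$.

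Set $p=q(1-\varepsilon/2)$. Then $F(1)=(1+p)/(1+q)$, and the step sends $\pm1$ to $\mp p$. Let $F_t(x)=F(x)$ for even $t$, let $F_t(x)=F(x-1+p)$ for odd $t$, and start from $x_0=1$. The zeros alternate between $0$ and $1-p$, and the decisions alternate between $1$ and $-p$. Hence $|x_t-x_t^*|=1$ for all $t$, and
\[
\R_0(T)=\frac{1+p}{1+q}\,T,\qquad V_T=(1-p)\,T,\qquad C=q.
\]
As $T\to\infty$ and $\varepsilon\to0$, the ratio of $\R_0(T)$ to the bound $(V_T+C)/(1-q)$ tends to $1$.

\section{Conclusion}\label{sec:conc}

In this paper, we derive the regret bound of~\cite{OSNR} from the identity~\eqref{eq:identity} and the telescoping inequality~\eqref{eq:key}. The latter also allows round-dependent constants and covers both OCO settings, and the resulting root-finding bound is asymptotically tight. Lemma~\ref{lem:step} makes the scope of the theorem clear, since its hypothesis admits only maps with a single zero. Finding verifiable conditions under which the sketched step contracts the distance to a larger set of zeros is a topic for future work.

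\begin{thebibliography}{9}

\bibitem{OBD}
N.~Chen, G.~Goel, and A.~Wierman.
Smoothed online convex optimization in high dimensions via online balanced descent.
In \emph{Conference on Learning Theory}, 2018. arXiv:1803.10366.

\bibitem{ONM}
A.~Lesage-Landry, J.~A. Taylor, and I.~Shames.
Second-order online nonconvex optimization.
\emph{IEEE Transactions on Automatic Control}, 2021. arXiv:2001.10114.

\bibitem{OSNR}
J.-L. Lupien, Y.-M. Pun, Y.~Diouane, I.~Shames, and A.~Lesage-Landry.
Online sketched Newton-Raphson.
arXiv:2605.27985, 2026.

\bibitem{Mokhtari}
A.~Mokhtari, S.~Shahrampour, A.~Jadbabaie, and A.~Ribeiro.
Online optimization in dynamic environments: Improved regret rates for strongly convex problems.
In \emph{IEEE Conference on Decision and Control}, 2016. arXiv:1603.04954.

\bibitem{ST}
D.~D. Sleator and R.~E. Tarjan.
Amortized efficiency of list update and paging rules.
\emph{Communications of the ACM}, 28(2):202--208, 1985.

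\bibitem{SNR}
R.~Yuan, A.~Lazaric, and R.~M. Gower.
Sketched Newton-Raphson.
\emph{SIAM Journal on Optimization}, 32(3):1555--1583, 2022.

\end{thebibliography}

\end{document}
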